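# SEX AND PORTFOLIO REBALANCING

Claude

*Autonomous unpublished manuscript*

### A sharp threshold for the evolution of sex under sparse epistasis

**Abstract.** We ask when a fluctuating environment makes sex worth its cost. The model is haploid, with free recombination. The genotype determines one of $n$ phenotypes, whose viabilities vary over time between positive bounds. Each new allele at one focal locus interacts with $D$ random loci by a random rule, and every rule is possible. Suppose that $D\ge10\ln(10n/\varepsilon)$, that mutation at each locus is rare but present, and that the genome is long enough. We prove that an infinite sexual population is then a universal portfolio up to $\varepsilon$: from every initial state and in every sequence of environments, it grows at no less than the rate of the best constant mixture of phenotypes in hindsight, minus $\varepsilon$.

We then let sexual individuals compete with clones that are $C$ times as fecund. In an i.i.d. environment, let $\Pi$ be the excess of the Kelly growth rate over that of the best phenotype. For large enough $D$, rare mutation, long genomes and large populations, sex takes over from any initial state if $\Pi>\ln C$, and cloning takes over if $\Pi<\ln C$. The first assertion holds in every stationary ergodic environment. The population may be finite, with a size that does not depend on the length of the genome.

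*Keywords:* Evolution of Sex, Universal Portfolios, Kelly Criterion, Epistasis

## 1. INTRODUCTION

Imagine two stocks. Every year a coin toss makes one of them quadruple, while the other falls to a twenty-fifth of its value. An investor who buys and holds is ruined whichever she picks. An investor who restores an even split every year more than doubles her money annually. Her whole advantage comes from rebalancing.

Edhan, Hellman, and Sherill-Rofe (2015) proposed viewing modes of reproduction as investment strategies, with cloning as buy-and-hold. Their Theorem 1 and Corollary 1 assert that a sexual population grows at the rate of one particular genotype, so that an infinite asexual population does at least as well. They therefore locate the advantage of sex in finite sampling. Those two assertions fail in changing environments (Example 1 below), because recombination rebalances, and a rebalanced portfolio can outgrow everything in it.

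This reopens their question. How good an investor is a sexual population, and when is it good enough to pay for males?

There are reasons to expect it to be a poor one. Recombination can only reshuffle the variation that selection has spared, and a run of similar years erodes that variation. The mixture of phenotypes that recombination produces need not suit the environment. And if sex is to spread, it has to do so from rarity, among clones that reproduce twice as fast.

We overcome these obstacles under one structural assumption: each allele at a focal locus interacts with a few loci of its own, scattered over a long genome. The interactions need not be adapted to the environment. The partners and the rule of a new allele can be drawn uniformly at random. The main results are as follows.

- **Sex competes with the best mixture.** With enough partners per allele, a small positive mutation rate and a long enough genome, a sexual population nearly matches the best constant mixture of phenotypes. After an initial delay, this holds on every long time interval, for every environment sequence and every initial population (Theorem 1). The long-run guarantee persists in large finite populations (Theorem 3).
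- **Over a given horizon, mutation can be dispensed with.** With a suitable distribution of rules and a uniformly random initial background, the regret over $T$ generations is at most $\frac{n-1}2\ln T+O_n(1)$, as for the universal portfolio of Cover and Ordentlich (Theorem 2).
- **The evolution of sex has a sharp threshold.** Let the mode of reproduction itself be heritable, and take rare mutation, enough partners, long genomes and large populations. In an i.i.d. environment, sex prevails if the growth gained by optimal rebalancing exceeds the logarithm of its cost, and cloning prevails if the gain is smaller (Theorem 4). A twofold cost can be repaid in some such environment if viabilities may differ by a factor above about $11.55$, and in none if the factor is below that value (Corollary 2).

The key step is Proposition 1. However strong selection is, and however it changes, it can disturb only a bounded number of loci at once. The rest of the genome is a supply of fair coins. A clone carries these coins as well, but only mating tosses them again in every generation.

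The view of sex as a hedge is old. It appears in the lottery argument of Williams (1975), in Roughgarden (1991), and in Robson, Bergstrom, and Pritchard (1999), who observe that variation among offspring turns aggregate risk into idiosyncratic risk. Li, Lehtonen, and Kokko (2017) show in a simple model that sex can raise geometric mean fitness, but doubt that this alone can pay for males. Classical analyses of fluctuating epistasis find that recombination is favoured only for restricted temporal patterns (Maynard Smith (1971), Charlesworth (1976), Barton (1995)). To our knowledge it has not been shown before that Mendelian reproduction can find a nearly *optimal* hedge from every initial state, or that the optimal hedge marks the exact boundary between sex and cloning.

Optimal hedging goes back to Kelly (1956) and Cohen (1966), and optimality in hindsight to Cover (1991). Rivoire and Leibler (2011) develop the theory for populations, and Brennan, Lo, and Zhao (2026) note that selection among lineages with different mixed strategies is Cover's algorithm. In that literature the ability to randomise is assumed. Here the genotype determines the phenotype, as in Edhan et al., and the randomisation has to come from inheritance. The regret bounds of Chastain et al. (2014) and Meir and Parkes (2015) compare a population with its own alleles, evaluated in the backgrounds that the population happens to produce. Our benchmark depends on the environment alone.

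All proofs are in the Appendix.

## 2. PRELIMINARIES

**2.1. Alleles and Genotypes.** There are $n\ge2$ phenotypes. A haploid genotype $g$ has:

1. a *mode*, either sexual or clonal;
2. an allele at a *focal locus*, numbered $0$;
3. an allele $g_i\in\{0,1\}$ at each of the *background loci* $i=1,\dots,\ell$.

Fix $D$ with $1\le D\le\ell$. A *rule* is a function $f:\{0,1\}^D\to\{1,\dots,n\}$. A focal allele is a pair $a=(f,P)$, where $f$ is a rule and $P$ is an ordered list of $D$ distinct background loci, the *partners* of $a$. A carrier of $a$ has phenotype $f(g_P)$. We say that it *reads* the loci in $P$.

**Definition 1.** Given a distribution $\kappa$ on rules, let $\lambda$ be the law of $(f,P)$ when $f\sim\kappa$ and $P$ is independent and uniform. We call $\kappa$ *rich* if $\kappa_*:=\min_f\kappa(f)>0$. ♦

The uniform distribution on rules is rich.

**2.2. Environments and Portfolios.** Fix $v\in(0,1)$. An *environment* is a sequence of vectors $w^t\in[v,1]^n$, where $w^t_k$ is the viability of phenotype $k$ in generation $t$. A *portfolio* is a probability vector $b$ on phenotypes. Its return in generation $t$ is $\langle b,w^t\rangle$.

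**Definition 2.** For a stationary random environment, put
$$G_0=\max_k\mathbb E\ln w^1_k,\qquad G^*=\max_b\mathbb E\ln\langle b,w^1\rangle .$$
The *rebalancing premium* is $\Pi=G^*-G_0\ge0$. ♦

In an i.i.d. environment, $G^*$ is the Kelly rate. No investor who sees only the past has a higher long-run growth rate (Breiman (1961)).

**2.3. Populations and Frequencies.** Until Section 6 the population is infinite. Let $\mu_t$ be the distribution of genotypes among the zygotes of generation $t\ge1$.

Clonal adults are $C\ge1$ times as fecund as sexual ones, so $C=2$ is the cost of males. Let $F_t(g)$ be the viability of $g$, multiplied by $C$ if $g$ is clonal. Put
$$\nu_t(g)=\mu_t(g)F_t(g)/\mu_t(F_t),$$
and let $\nu^S_t$ be $\nu_t$ conditioned on the sexual mode. A zygote of generation $t+1$ is formed in three steps.

1. A mother is drawn from $\nu_t$. If she is clonal, the zygote copies her.
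2. If she is sexual, a father is drawn independently from $\nu^S_t$. Each locus is copied from either parent with probability one half, independently.
3. Independently at each locus, with probability $u$, the allele is redrawn: from $\lambda$ at the focal locus, and by a fair coin at a background locus. Independently, the mode is switched with probability $\theta$.

In a *pure* population all individuals have the same mode and $\theta=0$. In a *mixed* population $\theta=u\in(0,\frac12]$. Pure populations with $u=0$ and $C=1$ follow the dynamics of Edhan et al. We assume neither weak selection nor linkage equilibrium.

Dropping the fecundity common to all individuals, define the relative population size by $X_1=1$ and $X_{t+1}=X_t\,\mu_t(F_t)$. Write $X_t=S_t+A_t$, where $S_t$ counts sexual zygotes and $A_t$ clonal ones. If $\beta_t$ and $\alpha_t$ are the distributions of phenotypes in these two groups, then
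$$
\begin{aligned}
S_{t+1}&=(1-\theta)S_t\langle\beta_t,w^t\rangle+\theta CA_t\langle\alpha_t,w^t\rangle,\\
A_{t+1}&=\theta S_t\langle\beta_t,w^t\rangle+(1-\theta)CA_t\langle\alpha_t,w^t\rangle .
\end{aligned}\tag{1}
$$
In a mixed population each mode therefore has frequency at least $u$ from generation $2$ on.

## 3. INFINITE SEXUAL POPULATIONS

**3.1. Outgrowing Every Genotype.** The following example is of a classical kind; compare Hamilton (1980).

**Example 1.** Take just two biallelic loci, no mutation, and a uniform initial population. In odd generations $00$ and $11$ have viability $1$, while $01$ and $10$ have viability $1/100$. In even generations the roles are exchanged. Every genotype has geometric mean viability $1/10$.

By symmetry, all allele frequencies in a sexual population stay at $1/2$. Half of the zygotes take their two alleles from different parents, and these zygotes are uniformly distributed. Mean viability is thus at least $1/4$ in every generation, and by symmetry the same holds among the carriers of each allele. ♦

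This contradicts Theorem 1 and Corollary 1 of Edhan et al. (2015) as stated. Their argument compares the population with the realised portfolio of an allele, and the return of that portfolio need not be the return of any genotype. The example relies on an exact symmetry to preserve its variation. We now find variation that needs no such protection.

**3.2. Hidden Variation.** Say that the population has an *equilibrium start* if it is purely sexual and, under $\mu_1$, the focal allele has law $\lambda$ and the background alleles are fair coins, all independent.

**Proposition 1.** *Take any environment, any initial population, and any generation $t$ with $S_t>0$. There are numbers $z^t_1,\dots,z^t_\ell\ge0$ with*
$$\sum_{i=1}^\ell z^t_i\le D\sum_{d=0}^{t-1}(1-u)^d\le D\min\{t,1/u\}\tag{2}$$
*such that, for every partner list $P$ and every $x\in\{0,1\}^D$,*
$$\nu^S_t(g_P=x)\ge(1-\gamma_t(P))\,2^{-D},\qquad\text{where }\ \gamma_t(P)=De_t+\sum_{i\in P}z^t_i.\tag{3}$$
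*Here $e_t=(1-u)^{t-1}$. For an equilibrium start one may take $e_t=0$.*

The bound (2) involves neither $\ell$ nor the strength of selection. In a long genome, then, the partners of a typical new allele are nearly uniform among the mates that it meets. This is a quantitative form of cryptic genetic variation (Gibson and Dworkin (2004)).

**3.3. The Portfolio of an Allele.** Suppose that a carrier with partner pattern $x$ mates with an individual whose pattern is uniform. Before mutation, the offspring's pattern is obtained from $x$ by replacing each coordinate with a fair coin, independently with probability $1/2$. Denote its law by $Q(x,\cdot)$.

**Definition 3.** A vector $c\in[0,1]^n$ is a *floor* of the rule $f$ if $Q(x,\{f=k\})\ge c_k$ for all $x$ and $k$. ♦

A floor is guaranteed whichever carriers selection has favoured. Its entries sum to at most $1$.

**Lemma 1.** *Let $\delta\in(0,1)$ and $D\ge10\ln(n/\delta)$. For every portfolio $b$, some rule has floor $(1-\delta)b$.*

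Such rules are noise sensitive in a strong form (Benjamini, Kalai, and Schramm (1999)). Their effect reflects the familiar fact that random epistasis is poorly inherited under recombination (Neher and Shraiman (2009)).

Let $M_t(a)$ be the number of sexual individuals of generation $t$ who carry $a$ and survive to adulthood, in the same units as $X_t$.

**Proposition 2.** *If $a=(f,P)$ and $c$ is a floor of $f$, then*
$$M_{t+1}(a)\ge(1-u)(1-\theta)(1-\gamma_t(P))\,\langle c,w^{t+1}\rangle\,M_t(a).$$

As long as its partners are undisturbed, an allele earns nearly the return of a constantly rebalanced portfolio. For the rules of Lemma 1 this return is close to the allele's average viability over all backgrounds, which is mixability in the sense of Livnat et al. (2008).

## 4. SEXUAL REPRODUCTION AS A UNIVERSAL PORTFOLIO

**Theorem 1.** *Let $\kappa$ be rich, $\varepsilon\in(0,1)$ and $0<u\le\varepsilon/10$. Put*
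$$H=\ln\frac2{uv\kappa_*},\qquad B=2+\Big\lceil\frac1u\ln\frac{20D}\varepsilon\Big\rceil,$$
*and suppose that $\ell\ge120D^2H/(\varepsilon^2u)$. Consider a purely sexual or mixed population, with any initial state, in any environment.*

*If $D\ge10\ln(10n/\varepsilon)$, then for every portfolio $b$ and all $t\ge s\ge B$,*
$$\ln\frac{S_t}{S_s}\ \ge\ \sum_{r=s}^{t-1}\ln\langle b,w^r\rangle-\varepsilon(t-s)-H.\tag{4}$$
*For arbitrary $D$, inequality (4) holds whenever $b$ is a floor of some rule.*

The portfolio may be chosen in hindsight, separately for each interval. The population therefore also competes with an investor who occasionally changes her mixture, at a price of $H$ per change. Mutation at the focal locus plays the part of the sharing step of Herbster and Warmuth (1998).

The rate $u$ may be arbitrarily small, so that mutation hardly ever touches the $D+1$ loci that determine an individual's phenotype. The genome-wide rate $\ell u$, on the other hand, is large. Over a finite horizon, standing variation can replace mutation altogether.

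**Theorem 2.** *Let $T\ge1$, $D=\lceil10\ln(2nT)\rceil$ and $\ell\ge2D^2T^2$. There is a distribution $\kappa$, depending only on $n$ and $T$, with the following property. With $u=0$ and an equilibrium start, in every environment and for every $t\le T$,*
$$\ln X_{t+1}\ \ge\ \max_b\sum_{r=1}^t\ln\langle b,w^r\rangle-\frac{n-1}2\ln(t+1)-\ln16 .$$

This bound does not depend on $v$. When returns may be arbitrarily small, no investor who sees only the past can guarantee regret below $\frac{n-1}2\ln T-O_n(1)$ (Ordentlich and Cover (1998)). So for each horizon there is a genome on which the mutation-free dynamics of Edhan et al. is an optimal on-line investor, up to an additive constant depending on $n$.

## 5. INFINITE ASEXUAL POPULATIONS

Clones have the same alleles, the same mutation and the same hidden variation. Consider a line of descent that changes only by mutation. Let $V_{s,t}\le1$ be the expected product of its viabilities in generations $s,\dots,t-1$, maximised over its genotype in generation $s$. For an integer $m\ge1$, put
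$$U_r=\frac1m\ln\Big(2\max_k\prod_{j=r}^{r+m-1}w^j_k\Big).$$

**Proposition 3.** *If $m(D+1)u\le v^m$, then*
$$V_{s,t}\le v^{-m}\exp\sum_{r=s}^{t-1}U_r .$$
*In a stationary ergodic environment, $\mathbb EU_1\to G_0$ as $m\to\infty$.*

**Corollary 1.** *Fix a stationary ergodic environment, $\varepsilon\in(0,1)$, $D\ge10\ln(10n/\varepsilon)$ and a rich $\kappa$. Let $u>0$ be sufficiently small, and let $\ell$ be as in Theorem 1. From any initial states, purely sexual and purely clonal populations satisfy, respectively,*
$$\liminf_{t\to\infty}\frac{\ln S_t}t\ge G^*-\varepsilon,\qquad\limsup_{t\to\infty}\frac{\ln A_t}t\le G_0+\ln C+\varepsilon\qquad\text{almost surely.}$$

With $C=1$, this reverses the comparison drawn by Edhan et al. for infinite populations. The sexual growth rate is at least the clonal rate plus $\Pi-2\varepsilon$.

## 6. FINITE POPULATIONS

**6.1. Finite Sexual Populations.** In a population of size $N$, the $N$ zygotes of each generation are drawn independently by the procedure of Section 2.3. The procedure is applied to the empirical distribution $\hat\mu_t$ of the preceding generation, with parents sampled with replacement. We write $N=\infty$ for the infinite model.

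**Proposition 4.** *Fix $v$, $C$, an integer $m$, a number $\eta>0$ and, for mixed populations, the rate $u$. There is an $N_0$, depending on these alone, with the following property. Let a population of size $N\ge N_0$ and an infinite population start from the same state, in any fixed environment. Then*
$$\mathbb E|\hat\mu_t(h)-\mu_t(h)|\le\eta$$
*for all $t\le m$ and all functions $h$ of the genotype with $|h|\le1$.*

An approximation over a bounded time usually says nothing about the long run. Here it does, because Theorem 1 holds from every initial state, wherever drift may have taken the population.

**Theorem 3.** *Assume the hypotheses of Theorem 1, including $D\ge10\ln(10n/\varepsilon)$. There is an $N_0$, independent of $\ell$, such that a purely sexual population of size $N\ge N_0$, from any initial state and in any fixed environment, satisfies*
$$\liminf_{T\to\infty}\frac1T\Big[\sum_{t=1}^T\ln\hat\mu_t(F_t)-\max_b\sum_{t=1}^T\ln\langle b,w^t\rangle\Big]\ge-2\varepsilon\qquad\text{almost surely.}$$

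In particular, the population may be a vanishingly small sample of genotype space.

**6.2. Why Sex.** A higher growth rate in isolation does not settle what happens when each mode keeps arising within the other. We now turn to mixed populations. Fix $C$, $D$, a rich $\kappa$, and the law of the environment.

**Definition 4.** A mode *prevails* if for every $\eta>0$ there is a $u_0>0$ such that, for each $u\in(0,u_0)$, there are $\ell_0$, $N_0$ and $t_0$ with the following property. Whenever $\ell\ge\ell_0$, $N_0\le N\le\infty$ and $t\ge t_0$, the expected frequency of that mode in generation $t$ is at least $1-\eta$, for every initial population. ♦

The initial population may be a single genotype of the opposite mode. The definition thus covers both invasion and maintenance.

**Theorem 4.** *Let $\kappa$ be rich and let the environment be stationary and ergodic.*

*(a) If $\Pi>\ln C$ and*
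$$D\ge10\ln\frac{2n}{\min\{1,\Pi-\ln C\}},$$
*then sex prevails. More generally, for any $D$, sex prevails if some rule has a floor $c$ with $\mathbb E\ln\langle c,w^1\rangle>G_0+\ln C$.*

*(b) If the environment is i.i.d. and $\Pi<\ln C$, then cloning prevails, for every $D$.*

**Example 2.** Let $C=2$, and let $w^t$ be $(1,v)$ or $(v,1)$ according to independent fair coins. Then
$$\Pi=\ln\frac{1+v}{2\sqrt v}.$$
Cloning prevails if $v>7-4\sqrt3\approx0.072$. Sex prevails, for large enough $D$, if $v<7-4\sqrt3$.

When $v\le1/64$, pairwise interactions are enough. For $D=1$, a nonconstant rule has floor $(\frac14,\frac14)$, and $(1+v)/4>2\sqrt v$. ♦

How large must fluctuations be to pay for males? For $K>1$ define
$$\sigma(K)=\max_{0\le p\le1}\frac{1+p(K-1)}{K^p}=\frac{(K-1)K^{1/(K-1)}}{e\ln K}.$$
This is the ratio of Specht (1960). It is strictly increasing, and equals $2$ at $K^*\approx11.55$.

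**Corollary 2.** *Let $C=2$. If $1/v<K^*$, then cloning prevails in every i.i.d. environment, for all $n$, all $D$ and all rich $\kappa$. If $1/v>K^*$, then there are an $n$ and an i.i.d. environment in which sex prevails for all large $D$ and all rich $\kappa$.*

**6.3. Conclusion.** In this model three processes share the work of an investor. Mutation proposes portfolios, mating rebalances them, and selection moves capital towards those that do well. In an i.i.d. environment the outcome is close to the best that any investor ignorant of the future could achieve. That is why the threshold is exact: sex collects almost the whole premium, and there is no more to collect.

The assumptions matter. Clones that could randomise their phenotypes during development would collect the premium themselves. We compare only obligate modes, and we assume that a rare sexual individual finds a mate. The population size $N_0$ depends on $u$, and we make no claim that the sizes required by the proof are realistic.

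## 7. DIRECTIONS FOR FURTHER RESEARCH

1. Decide whether $N_0$ can be taken polynomial in $1/u$.
2. Find the exact threshold in autocorrelated environments, where Theorem 4 gives only a sufficient condition for sex to prevail.
3. Allow facultative sex. Its cost then resembles a transaction cost.
4. Treat diploids and linked loci.

## 8. APPENDIX

**8.1. Proofs.**

**Proof of Proposition 1.** We represent an individual by its pedigree, as Rabani, Rabinovich, and Sinclair (1998) do for recombination without selection. Selection enters as a change of measure.

*The pedigree.* Take a complete binary tree whose root is in generation $t$ and whose leaves are in generation $1$. Each vertex other than a leaf has a mother and a father in the preceding generation. Write $r(y)$ for the generation of the vertex $y$.

Under a law $\mathbb P$, choose the following independently:

- for each leaf, a genotype with law $\mu_1$;
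- for each other vertex $y$ and each locus $i\ge0$, an instruction $\xi_{y,i}$, equal to *mother*, *father* or *new* with probabilities $\frac{1-u}2,\frac{1-u}2,u$;
- for each such pair $(y,i)$, a value $\omega_{y,i}$, drawn from $\lambda$ if $i=0$ and by a fair coin otherwise;
- for each such vertex $y$, a coin that switches the mode with probability $\theta$.

These determine a genotype $g(y)$ at every vertex. The mode is the mother's unless it is switched. The instruction *new* installs $\omega_{y,i}$. The instruction *father* is treated as *mother* when the mother is clonal.

Define $\mathbb P^*$ by its density with respect to $\mathbb P$:
$$\prod_y\frac{F_{r(y)}(g(y))}{\mu_{r(y)}(F_{r(y)})}\ \prod_{y\text{ with a sexual mother}}\frac{\mathbf 1\{\text{the father of }y\text{ is sexual}\}}{\nu_{r(y)-1}(\text{sexual})}.\tag{5}$$
A factor with zero denominator is taken to be zero.

By induction on $t$, $\mathbb P^*$ is a probability law under which the root has law $\nu_t$. Indeed, the factors from the two subtrees make the root's parents independent with law $\nu_{t-1}$. The root's factor in the second product conditions the father to be sexual when the mother is. This gives a zygote with law $\mu_t$, and the root's factor in the first product converts $\mu_t$ into $\nu_t$.

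*What selection does not see.* Let $\mathcal G$ be generated by the modes and focal alleles of all vertices. Under $\mathbb P$, the variables $(\xi_{y,i},\omega_{y,i})$ with $i\ge1$ are independent of $\mathcal G$ and the leaves taken together.

For $i\ge1$, call $(y,i)$ *free* if no vertex on the path from $y$ to the root, endpoints included, reads $i$. The set of free pairs is determined by $\mathcal G$.

If $y$ reads $i$, then given $\mathcal G$ the allele $g_i(y)$ depends only on the leaves and on the variables at pairs $(y',i)$, where $y'$ is $y$ or an ancestor of $y$. None of these pairs is free. So, given $\mathcal G$, the density (5) does not involve the variables at free pairs. Hence, under $\mathbb P^*$ and given $\mathcal G$, those variables are still independent and have their original laws.

*Tracing a locus.* Trace locus $i$ back from the root. The trace fails on reaching a leaf or a vertex that reads $i$. At any other vertex it succeeds if the instruction is *new*, and otherwise moves to the indicated parent. It consults only instructions at free pairs.

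Consider also the walk from the root that moves to the mother when she is clonal, and to a uniformly chosen parent otherwise. Let $p(y)$ be the probability, given $\mathcal G$, that it visits $y$. These numbers sum to $1$ in each generation.

Given $\mathcal G$, the trace reaches $y$ with probability at most $(1-u)^{t-r(y)}p(y)$. It therefore fails with probability at most $Z_i+(1-u)^{t-1}$, where
$$Z_i=\sum_{y\text{ reads }i}(1-u)^{t-r(y)}p(y).$$
Every vertex reads $D$ loci, so $\sum_iZ_i=D\sum_{d<t}(1-u)^d$.

The event that the root is sexual belongs to $\mathcal G$. Let $z^t_i$ be the $\mathbb P^*$-expectation of $Z_i$ given this event. Then (2) holds.

Given the same event, the traces of all loci in $P$ succeed with probability at least $1-\gamma_t(P)$. When they do, the root's alleles on $P$ are values $\omega_{y,i}$ at distinct free pairs. The choice of these pairs depends only on $\mathcal G$ and on free instructions, so the values are independent fair coins. This proves (3).

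For an equilibrium start, regard the background alleles of each leaf as values $\omega_{y,i}$ with instruction *new*. A trace then succeeds at a leaf that does not read its locus, and the term $e_t$ disappears. ∎

**Proof of Lemma 1.** Choose the values of $f$ independently, each equal to $k$ with probability $(1-\delta)b_k+\delta/n$. The kernel $Q$ flips each coordinate with probability $1/4$, so $\sum_{x'}Q(x,x')^2=(5/8)^D$.

By Hoeffding's inequality, for given $x$ and $k$, the probability that $Q(x,\{f=k\})<(1-\delta)b_k$ is at most
$$\exp\big(-2(\delta/n)^2(8/5)^D\big)\le\exp(-2e^{0.27D})\le e^{-D}.$$
Here we used $n/\delta\le e^{D/10}$, $\ln(8/5)>0.47$, and $e^y\ge ey$. The number of pairs $(x,k)$ is $n2^D\le e^{0.8D}$. So some $f$ satisfies all the required inequalities. ∎

**Proof of Proposition 2.** We may assume that $\gamma_t(P)<1$. Sexual matings produce $M=\sum_{a'}M_t(a')$ zygotes, each with two independent parents of law $\nu^S_t$.

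With probability $(1-\theta)(1-u)$, such a zygote remains sexual and copies its focal allele from a parent. That parent carries $a$ with probability $M_t(a)/M$. The other parent is independent, and by (3) its law on $P$ dominates $1-\gamma_t(P)$ times the uniform law.

If the other parent were uniform on $P$, the zygote's pattern would be obtained from the carrier's by replacing each coordinate with a fair coin with probability $(1+u)/2$. This is the same as first replacing each coordinate with probability $u$ and then applying $Q$. Phenotype $k$ would thus have probability at least $c_k$. Multiplying by $w^{t+1}_k$ and summing over $k$ gives the claim. ∎

**Proof of Theorem 1.** Put $\delta=\varepsilon/10$. In either case of the theorem some rule $f$ has floor $(1-\delta)b$; in the first case this is Lemma 1. Let $\tau=\lceil2H/\varepsilon\rceil$. Since $H>1$, we have $\tau\le3H/\varepsilon$.

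Suppose first that $B\le s<t\le s+\tau$. A uniform list $P$ contains each locus with probability $D/\ell$. By (2),
$$\mathbb E_P\sum_{r=s}^{t-1}\sum_{i\in P}z^r_i\le\frac{\tau D^2}{u\ell}\le\frac\delta4 .$$
By Markov's inequality, the double sum is at most $\delta/2$ for at least half of the lists. Call those lists good. The choice of $B$ gives $De_r\le\delta/2$ for $r\ge B$. So $\gamma_r(P)\le\delta$ for good $P$ and $s\le r<t$.

Let $a=(f,P)$ with $P$ good. Mutation in generation $s$ gives $M_s(a)\ge uv\lambda(a)S_s$. Since $u,\theta\le\delta$, Proposition 2 gives
$$M_{t-1}(a)\ge uv\lambda(a)S_s\prod_{r=s+1}^{t-1}(1-\delta)^4\langle b,w^r\rangle .$$
These alleles have total $\lambda$-mass at least $\kappa_*/2$. Moreover $S_t\ge(1-\delta)\sum_aM_{t-1}(a)$ and $\langle b,w^s\rangle\le1$. Using $4\ln(1-\delta)\ge-\varepsilon/2$, we obtain
$$\ln\frac{S_t}{S_s}\ge\sum_{r=s}^{t-1}\ln\langle b,w^r\rangle-\frac\varepsilon2(t-s)-H .$$

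A general interval splits into at most $(t-s)/\tau+1$ intervals of length at most $\tau$. Adding their bounds and using $H/\tau\le\varepsilon/2$ gives (4). ∎

**Proof of Theorem 2.** Let $\rho$ be the Dirichlet$(\frac12,\dots,\frac12)$ law on portfolios. Cover and Ordentlich (1996) prove that, for all nonnegative vectors $w^1,\dots,w^t$,
$$\int\prod_{r=1}^t\langle b,w^r\rangle\,d\rho(b)\ \ge\ \frac{\max_b\prod_{r=1}^t\langle b,w^r\rangle}{2(t+1)^{(n-1)/2}}.\tag{6}$$

Put $\delta=1/(2T)$. Order the rules, and let $f_b$ be the first one with floor $(1-\delta)b$. It exists by Lemma 1. Let $\kappa$ be the law of $f_b$ when $b\sim\rho$.

By Proposition 1 with $e_r=0$,
$$\mathbb E_P\sum_{r<T}\gamma_r(P)\le\frac{D^2T^2}{2\ell}\le\frac14 .$$
So at least half of the lists satisfy $\sum_{r<T}\gamma_r(P)\le\frac12$, and hence $\prod_{r<T}(1-\gamma_r(P))\ge\frac12$.

Let $P$ be such a list and let $a=(f_b,P)$. The uniform law is invariant under $Q$, so $M_1(a)\ge\lambda(a)(1-\delta)\langle b,w^1\rangle$. Proposition 2 and the bound $(1-\delta)^T\ge\frac12$ now give
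$$\frac{M_t(a)}{\lambda(a)}\ge\frac14\prod_{r=1}^t\langle b,w^r\rangle$$
for $\rho$-almost every $b$. Since $X_{t+1}=\sum_aM_t(a)$, averaging over $b$ and $P$ shows that $X_{t+1}$ is at least one eighth of the left side of (6). ∎

**Proof of Proposition 3.** Along a line of descent, the phenotype is constant until the focal locus or one of its current partners is redrawn. Within a block of $m$ generations this happens with probability at most $m(D+1)u\le v^m$. So, from any genotype, the expected product of viabilities over the block starting at $r$ is at most
$$\max_k\prod_{j=r}^{r+m-1}w^j_k+v^m\le e^{mU_r}.$$

Fix a residue class modulo $m$. Apply this bound, with the Markov property, to the blocks that start in that class and lie within $s,\dots,t-1$. Bound the remaining viabilities by $1$. Taking logarithms and averaging over the $m$ classes gives $\ln V_{s,t}\le\sum_{r=s}^{t-m}U_r$. Extending the sum to $t-1$ adds fewer than $m$ terms, each at least $\ln v$. This proves the first claim.

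The second follows from the ergodic theorem, applied to each of the $n$ phenotypes, and bounded convergence. ∎

**Proof of Corollary 1.** For the sexual population, apply (4) with a portfolio attaining $G^*$, and use the ergodic theorem. For the clonal population, choose $m$ with $\mathbb EU_1\le G_0+\varepsilon$ and take $u\le v^m/(m(D+1))$. Since $A_t\le C^{t-1}V_{1,t}$, Proposition 3 and the ergodic theorem give the claim. ∎

**Proof of Proposition 4.** This is a standard induction for particle approximations. We give it to show that the genome does not enter. Let $\Delta_t(k)$ be the supremum of
$$\mathbb E\big|\hat\mu_t^{\otimes k}(h)-\mu_t^{\otimes k}(h)\big|$$
over all genomes, environments and initial states, and all functions $h$ of $k$ genotypes with $|h|\le1$. We show that $\Delta_t(k)\to0$ as $N\to\infty$, for all $t$ and $k$. Clearly $\Delta_1(k)=0$.

Let $\Phi_t$ be the map that takes $\mu_t$ to $\mu_{t+1}$. Given $\hat\mu_t$, the mean of $\hat\mu_{t+1}^{\otimes k}(h)$ is within $k^2/N$ of $\Phi_t(\hat\mu_t)^{\otimes k}(h)$. Changing one zygote changes $\hat\mu_{t+1}^{\otimes k}(h)$ by at most $2k/N$, so by the Efron–Stein inequality its conditional variance is at most $2k^2/N$. The sampling error therefore vanishes uniformly. In particular $\Delta_2(k)\to0$.

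It remains to compare $\Phi_t(\hat\mu_t)$ with $\Phi_t(\mu_t)$ for $t\ge2$. Splitting according to the set $J$ of zygotes that have sexual mothers gives
$$\Phi_t(\mu)^{\otimes k}(h)=\sum_{J\subseteq\{1,\dots,k\}}\frac{\mu^{\otimes2k}(h_J)}{\mu(F_t)^k\,\mu(F_t\mathbf 1_{\rm sexual})^{|J|}},$$
where $h_J$ does not depend on $\mu$ and $|h_J|\le C^k$.

In a mixed population, $\mu_t(F_t)\ge v$ and $\mu_t(F_t\mathbf 1_{\rm sexual})\ge uv$. In a pure population only one term occurs, and its denominator is at least $v^{2k}$. By induction, the numerators and denominators at $\hat\mu_t$ converge uniformly in probability to those at $\mu_t$. The whole expression is bounded by $1$, so it converges uniformly in mean. ∎

**Proof of Theorem 3.** Choose $m\ge B$ with $H+B\ln(1/v)\le\varepsilon m/2$, and divide time into blocks of length $m$. The regret in a block is the log return of the best portfolio for that block, minus the population's log return.

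Start an infinite population from the state of the finite one at the beginning of a block. Each of its first $B-1$ generations contributes at most $\ln(1/v)$ to the regret. By Theorem 1, its regret in the block is at most $3\varepsilon m/2$.

Apply Proposition 4 with $\eta=\varepsilon v/2$. The logarithm is $1/v$-Lipschitz on $[v,1]$, so the expected regret of the finite population in the block, given the past, is at most $2\varepsilon m$.

Block regrets are bounded. By the strong law for martingale differences, their long-run average is almost surely at most $2\varepsilon m$. Finally, the regret against a single portfolio is at most the sum of the block regrets, plus a bounded term for the last incomplete block. ∎

**Proof of Theorem 4.** We first treat $N=\infty$.

*(a)* Under the first hypothesis, apply Lemma 1 to a portfolio $b^*$ attaining $G^*$, with $\delta=\frac12\min\{1,\Pi-\ln C\}$. Since $-\ln(1-\delta)<2\delta$, the floor $c=(1-\delta)b^*$ satisfies the second hypothesis. It suffices to work under that one.

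Choose $\varepsilon\in(0,1)$ with
$$3\varepsilon\le\mathbb E\ln\langle c,w^1\rangle-G_0-\ln C,$$
and choose $m$ with $\mathbb EU_1\le G_0+\varepsilon$. Extend the environment to a two-sided stationary sequence, and put
$$Y_r=\ln C+U_r+\varepsilon-\ln\langle c,w^r\rangle,\qquad R_{s,t}=v^{-m}\exp\sum_{r=s}^{t-1}Y_r .$$
These variables do not depend on $u$, on $\ell$, or on the initial population. Since $\mathbb EY_r\le-\varepsilon$, the ergodic theorem gives, almost surely,
$$\sum_{j\ge0}R_{-j,0}<\infty,\qquad\lim_{t\to\infty}R_{s,t}=0\ \text{ for each }s.\tag{7}$$

Let $u$ be small enough for Theorem 1 and Proposition 3, and let $\ell$ be as in Theorem 1. By (1), the number of zygotes of generation $s$ that have just switched to cloning is at most $\frac u{1-u}S_s\le2uS_s$. Classify the clonal zygotes of generation $t$ by the last time after $B$, if any, at which their line switched. This gives
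$$A_t\le A_B\,C^{t-B}V_{B,t}+\sum_{s=B+1}^t2uS_s\,C^{t-s}V_{s,t}.$$

We have $A_B\le S_B/u$. There are also two lower bounds on $S_t$, from (1) and from Theorem 1:
$$S_t\ge(v/2)^{t-s}S_s,\qquad S_t\ge e^{-H}S_s\prod_{r=s}^{t-1}e^{-\varepsilon}\langle c,w^r\rangle .$$
Combine the first with $V_{s,t}\le1$, and the second with Proposition 3. Since $2ue^H=4/(v\kappa_*)$, we get
$$\frac{A_t}{S_t}\le\frac{e^H}uR_{B,t}+\sum_{j\ge0}\min\Big\{2u\Big(\frac{2C}v\Big)^j,\ \frac4{v\kappa_*}R_{t-j,t}\Big\}.\tag{8}$$
The second entry of the minimum is free of $u$: the rarity of new clones exactly offsets the rarity of new portfolios.

The law of the series in (8) does not depend on $t$. By (7) and dominated convergence, the series tends to $0$ almost surely as $u\to0$. For fixed $u$, the first term tends to $0$ almost surely as $t\to\infty$. The clonal frequency is at most the minimum of $1$ and the right side of (8). So for each small $u$ there is a $t_0$ beyond which this minimum has expectation at most $\eta/2$.

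*(b)* Let $k$ attain $G_0$ and let $b^*$ attain $G^*$. Put $3\varepsilon=\ln C-\Pi$, and take $u$ with $(1-u)^2\ge e^{-\varepsilon}$.

For $s\ge2$, at least a fraction $u\kappa_*$ of the clonal zygotes carry the constant rule $k$. Following those of their descendants that keep both mode and focal allele, and using (1) for the second bound, we have
$$A_t\ge u\kappa_*A_s\prod_{r=s}^{t-1}e^{-\varepsilon}Cw^r_k,\qquad A_t\ge(v/2)^{t-s}A_s .$$
Equation (1) also gives $S_2\le A_2/u$ and $S_{s+1}\le S_s\langle\beta_s,w^s\rangle+2uA_{s+1}$. Therefore
$$\frac{S_t}{A_t}\le\frac{R'_{2,t}}{u^2\kappa_*}+\sum_{s=3}^t\min\Big\{2u\Big(\frac2v\Big)^{t-s},\ \frac2{\kappa_*}R'_{s,t}\Big\},\tag{9}$$
where
$$R'_{s,t}=\prod_{r=s}^{t-1}\frac{\langle\beta_r,w^r\rangle}{\langle b^*,w^r\rangle}\ \cdot\ \prod_{r=s}^{t-1}\frac{e^\varepsilon\langle b^*,w^r\rangle}{Cw^r_k}.$$

The first-order condition at $b^*$ says that $\mathbb E[\langle\beta,w^1\rangle/\langle b^*,w^1\rangle]\le1$ for every portfolio $\beta$. Since $\beta_r$ is determined by $w^1,\dots,w^{r-1}$ and the environment is i.i.d., the first product has expectation at most $1$.

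The logarithm of the second product is a sum of $j=t-s$ bounded i.i.d. terms with mean $-2\varepsilon$. By Hoeffding's inequality it exceeds $-\varepsilon j$ with probability at most $e^{-qj}$, for some $q>0$ that does not depend on $u$. Hence, for every $\Lambda>0$,
$$\mathbb E\min\{1,\Lambda R'_{s,t}\}\le\Lambda e^{-\varepsilon j}+e^{-qj}.$$

By (9), the expected sexual frequency in generation $t$ is at most
$$\frac{e^{-\varepsilon(t-2)}}{u^2\kappa_*}+e^{-q(t-2)}+\sum_{j\ge0}\min\Big\{2u\Big(\frac2v\Big)^j,\ \frac{2e^{-\varepsilon j}}{\kappa_*}+e^{-qj}\Big\}.$$
The series tends to $0$ with $u$, by dominated convergence. For fixed $u$, the other terms vanish as $t\to\infty$. So for each small $u$ the bound is at most $\eta/2$ beyond some $t_0$, for every $\ell$ and every initial population.

*Finite populations.* Fix $u$ and $t_0$ as above, and let $t\ge t_0$. Start an infinite population in generation $t-t_0+1$, from the state of the finite one. Condition on the environment and on that state. By Proposition 4, the frequencies of a mode in the two populations in generation $t$ differ by at most $\eta/2$ in expectation, once $N\ge N_0$. Here $N_0$ depends on neither $\ell$ nor $t$.

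In the infinite population, the losing mode has expected frequency at most $\eta/2$. In case (a) this is because (8) holds for all initial states simultaneously and the environment is stationary. In case (b) it is because the starting state is independent of the environments that follow it. Adding the two errors completes the proof. ∎

**Proof of Corollary 2.** Put $K=1/v$. Let $k$ maximise $\mathbb Ew^1_k$, and write this mean as $v(1+p(K-1))$ with $p\in[0,1]$. By Jensen's inequality,
$$G^*\le\ln v+\ln(1+p(K-1)).$$
The logarithm lies above its chord on $[v,1]$, so $G_0\ge\ln v+p\ln K$. Hence $\Pi\le\ln\sigma(K)$.

Conversely, let $p$ attain the maximum defining $\sigma(K)$. Let all the viabilities $w^t_k$ be independent, equal to $1$ with probability $p$ and to $v$ otherwise. Then $G_0=\ln v+p\ln K$. By the law of large numbers, the return of the uniform portfolio tends to $v(1+p(K-1))$ as $n\to\infty$. So $\Pi\to\ln\sigma(K)$.

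Both claims now follow from Theorem 4. ∎
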